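# Read Limits for Merging Compressed $k$-Minimum Value Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickens, Bax, and Saydakov compress a $k$-Minimum Values (KMV) sketch nearly to its entropy, and they observe that a merge can stop reading each sketch early. We determine how far the reading can be reduced. Suppose that $m$ sketches are stored separately, each data set holds a fixed fraction $p$ of the union, and the merged sketch must be exact with probability tending to one. Computation and shared randomness are free. We let $k\to\infty$, with $m$ polynomially related to $k$, keys of $\operatorname{polylog}k$ bits, and a union that has at least about $2k/p$ items and fills at most about $1/k$ of the key space.

With $k^{1+o(1)}$ bits of storage per sketch, the optimal worst-case expected number of bits read is $(h(p)+o(1))mk$, where $h$ is the binary entropy. The leading term does not depend on the key length, and a format within $o(k)$ bits of the entropy attains it. For $m\ge k$, we also find the exact leading constant for every storage budget $k^{1+\alpha+o(1)}$.

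## I. Introduction

Reporting systems answer distinct count queries by merging stored sketches. A sketch is written once, without knowledge of the reports that will use it, and one report may then fetch thousands of sketches. So the number of bits fetched matters as well as the number stored.

A KMV sketch [2], [3] keeps the $k$ least hash keys of a data set. For $n$ distinct items and $s$ possible keys, Dickens, Bax, and Saydakov [1] show that its entropy is about $k\log(es/n)$ bits. They come within about five percent of that by encoding successive differences. Their format also allows *early stopping*: a merge abandons a sketch once its keys become too large to enter the result.

The entropy leaves little room to improve storage, but it does not settle the cost of a merge. When data sets overlap, as with users who return hour after hour, early stopping pays about $\log(s/n)$ bits each time it meets the same key. We ask how many bits a merge must read if we may choose any storage format.

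**Related Work.** Other approaches shorten sketches by discarding information [4], [5], or compress overlapping sets together [6]. We require the exact merged sketch and encode each sketch on its own.

The closest lower bound is due to Phillips, Verbin, and Zhang [7]. They show that a coordinator needs $\Omega(mk)$ bits of communication to compute the union of $m$ subsets of a size-$k$ universe, for $k\ge3200m$. Our hard distribution adapts their mixture of common and rare elements. Woodruff and Zhang [8] prove a related bound for approximate counting. Trade-offs between storage and probes for disjointness follow from asymmetric communication [9], [10], and Wang and Yin [11] count unordered sets of probed cells, as we do. These results give orders of magnitude rather than leading constants. For one-way messages, computing a function can require the full rate needed to recover the input [12]. Our reader chooses its addresses adaptively, which changes the answer once storage is large.

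Our formats use rateless Slepian–Wolf coding [13], [14], Wyner–Ziv coding [15], and algebraic set reconciliation [16]. Our lower bound uses the rectangle and direct-sum arguments of [17], [18]. It also uses the idea from [19] that solving many instances at once forces a small error on each.

**Contributions.** Section II gives the model and the asymptotic regime summarized in the abstract. In that setting, we prove that for $m\ge k$ and storage $k^{1+\alpha+o(1)}$ per sketch, the optimal merge reads $(\tau+o(1))mk$ bits, where

$$\tau+(p+\alpha\tau)\,h\!\left(\frac{p}{p+\alpha\tau}\right)=h(p).\tag{$\dagger$}$$

At $\alpha=0$ the result holds for every $m$ in the regime and gives $\tau=h(p)$. That is the cost of learning which sketches contain which keys, although the merged sketch does not record this. To our knowledge, these are the first bounds for this problem with matching constants. Table I gives an example.

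*Table I. Leading term of the bits read per occurrence of an output key, for $p=1/2$ and $m\ge k$. The last four rows are optimal for their storage.*

| Method | Bits stored per sketch | Bits read |
|---|---|---|
| Early stopping [1] | near the entropy | about $\log(s/n)$ |
| Theorem 1 | entropy $+\,o(k)$ | 2 |
| Theorem 2 | $k^{1.5+o(1)}$ | 0.80 |
| Theorem 2 | $k^{2+o(1)}$ | 0.55 |
| Theorem 2 | $k^{3+o(1)}$ | 0.35 |

**Paper Outline.** **Section II** defines the model. **Section III** gives a format that is near-optimal in both storage and reads. **Section IV** shows how extra storage reduces reads. **Section V** proves the lower bound for all formats. **Section VI** discusses limitations and open questions. **Appendix A** proves the two upper bounds.

## II. Merges, Assumptions, and Notation

Logarithms are base two. Keys are the integers $1,\dots,s$, with $s=2^b$. As in [1], we ignore collisions, so the hash function is a uniformly random injection. Data sets $A_1,\dots,A_m$ have sketches $K_1,\dots,K_m$, each holding the $k$ least keys, or all keys if there are fewer. The *merged sketch* $K$ holds the $k$ least keys of $\bigcup_iK_i$. Let $r_i=|K\cap K_i|$.

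A *scheme* consists of a format and a reader, which share a random string $\omega$ that is independent of the hash function.

- The *format* maps one sketch to a bit string. The *size* $S$ of the scheme is the greatest length of such a string. We regard shorter strings as padded with zeros.
- The *reader* adaptively reads bits of the $m$ strings, never the same bit twice, and outputs at most $k$ keys. We charge only for the bits read.

A scheme is *reliable* if, for every tuple of sketches, it outputs $K$ with probability $1-o(1)$ over $\omega$, uniformly in the tuple.

In the *standard regime*, $p\in(0,1)$ is fixed, $k\to\infty$, and

$$k^{\Omega(1)}\le m\le k^{O(1)},\qquad 2k/p\le N\le s/k,\qquad b\le(\log k)^{O(1)}.$$

Here $N$ is the nominal size of the union. A family $A_1,\dots,A_m$ is *balanced* if its union has $N\pm N/\log k$ items and each $A_i$ has $pN\pm N/\log k$ items. The overlaps are otherwise arbitrary. Expected costs are over the hash function and $\omega$.

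For $x,y\ge0$, let

$$\varphi(x,y)=(x+y)\log(x+y)-x\log x-y\log y=(x+y)\,h\!\left(\tfrac{x}{x+y}\right).$$

This function is continuous, nondecreasing in each argument, concave, and homogeneous of degree one. So

$$\sum_z\varphi(x_z,y_z)\le\varphi\Big(\sum_zx_z,\sum_zy_z\Big).\tag{1}$$

Equation $(\dagger)$ reads $\tau+\varphi(p,\alpha\tau)=h(p)$, and we write $\tau(p,\alpha)$ for its unique root. Since $\varphi(p,1-p)=h(p)$, we have $0<\alpha\tau<1-p$ when $\alpha>0$.

## III. A Format for Merging and Its Performance

Theorem 3, proved later, shows that schemes of size $k^{1+o(1)}$ need about $h(p)k$ reads per sketch on some balanced family. This section meets that target. The idea is to let the reader recognize keys that it has already seen from a short prefix of their encoding.

### A. Storing and Merging

**Format.** The *markers* of a sketch are its keys of rank $1,4,9,\dots$ and its last key. Write the number of keys and then the markers, uncompressed.

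The keys strictly between two consecutive markers form a *block*. A block is a $c$-subset $X$ of an interval $J$, and the markers and their ranks determine $c$ and $J$. For each $(J,c)$, the string $\omega$ supplies a uniformly random injection from the $c$-subsets of $J$ to codewords of length $L=\lceil\log\binom{|J|}{c}\rceil$. Write the codewords of the blocks in order. The address of a codeword follows from the key count and the markers up to that block.

**Merge Algorithm.** The reader keeps the set $F$ of keys found so far, including markers. It starts by reading each sketch's key count and first marker. A sketch's *frontier* is its last marker read, and the sketch is *finished* when that marker is its last key.

Repeatedly take the unfinished sketch with least frontier $a$. If there is none, or if $F$ has at least $k$ keys that are at most $a$, output the $k$ least keys of $F$. Otherwise read that sketch's next marker, decode the block before it, and add both to $F$.

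**Decoding a Block.** Let $\delta$ be the allowed failure probability, and let $Y=F\cap J$. For each $c$-subset $X'$ of $J$, put $d=|X'\setminus Y|$ and

$$w(X')=(c+1)\binom{|J|}{d}\binom{|Y|}{c-d},\qquad \ell(X')=\min\left\{L,\left\lceil\log\frac{w(X')\,m\sqrt k}{\delta}\right\rceil\right\}.$$

Read the stored codeword from left to right. Return the first $X'$ for which $\ell(X')$ bits have been read and agree with the codeword of $X'$.

### B. Comparison to Entropy

**Theorem 1.** *Let $k\le s$, $m\ge1$, and $0<\delta<1$.*

*(a) The format has size $O(kb)$. For a data set with at least $k$ items, its expected length exceeds the entropy of the sketch by at most $O(b\sqrt k)$ bits.*

*(b) For any sketches, with probability at least $1-\delta$, the reader outputs $K$ and reads at most*

$$kb+\sum_{i=1}^m\left[\log\binom{k}{r_i}+O\Big((1+\sqrt{r_i})\big(b+\log(m/\delta)\big)\Big)\right]$$

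*bits.*

*(c) In the standard regime with $\delta=1/k$, the scheme is reliable. On every balanced family it reads at most $(h(p)+o(1))mk$ bits in expectation.*

(The proof is in Appendix A.) The reader pays for the values of the output keys only once. Beyond that, each sketch costs about what it takes to name a subset of the output. The format does not depend on $m$, $p$, $N$, or $\delta$.

## IV. Spending Storage to Save Reads

### A. Warm-up

Suppose the reader wants to check that a stored set $X$ equals a set $Z$ that it already holds. Store a table of $k^\alpha$ bits with a single one, located at a hash of $X$. One read, at the hash of $Z$, performs the check with error $k^{-\alpha}$. The read returns only one bit, but its address conveys $\alpha\log k$ bits about $Z$.

### B. Using Values and Addresses Together

In a merge, the reader mostly needs to check that a sketch has no new keys. Informally, it can do so in two steps.

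1. It narrows the $k$ known keys to $(p+u)k$ candidates that should include the sketch's keys. This takes about $[h(p)-\varphi(p,u)]k$ bits of returned values.
2. It checks that the sketch's keys lie among the candidates. This takes about $\log k$ address bits for each of the $uk$ surplus candidates, or $uk/\alpha$ reads.

The same reads can do both jobs, with their addresses checking one range of keys while their values narrow the next. Equating the two costs gives $(\dagger)$.

**Theorem 2.** *In the standard regime, for each fixed $\alpha>0$, there is a reliable scheme of size $k^{1+\alpha+o(1)}$ that reads at most $(\tau(p,\alpha)+o(1))mk$ bits in expectation on every balanced family. Its format may depend on $p$, $N$, and $m$.*

(The proof is in Appendix A.)

## V. Read Limits for Any Format

A different format might let the reader rule out new keys while learning much less about the old ones. We now show that it cannot.

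**Theorem 3.** *In the standard regime, fix $\alpha\ge0$ and let $\mu=\min(m,k)$. Every reliable scheme of size $S\le k\mu^{\alpha+o(1)}$ reads at least $(\tau(p,\alpha)-o(1))mk$ bits in expectation on some balanced family. This holds even if the format depends on $p$, $N$, and $m$.*

So Theorem 1 is optimal among schemes of size $k^{1+o(1)}$, and Theorem 2 is optimal when $m\ge k$. Roughly, for each common key that a sketch lacks, the reader must either learn that it is absent or spend $\log\mu$ address bits on it. Otherwise the reader would too often overlook a new key in the same position.

*Proof.* **A random family.** Let

$$M=\frac{\mu}{\log^2k},\qquad\nu=\frac Ns\le\frac1k,\qquad\varepsilon=\frac{M\nu}{mk}.$$

Note that $\log M\sim\log\mu$. Form a set $Y$ of *common* keys by including each key independently with probability $\nu$. Given $Y$, form $X_1,\dots,X_m$ by including each common key with probability $p$ and each other key with probability $\varepsilon$, all independently. Let $K_i$ hold the $k$ least keys of $X_i$.

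This distribution is invariant under permutations of the keys. So, given the sizes of its Venn regions, it is the image of a fixed family under a random injection. The sizes $|X_i|$ and $|\bigcup_iX_i|$ are binomial, with means within $O(N/\log^2k)$ of $pN$ and $N$. By Chernoff bounds, the family is balanced except with probability $k^{-\omega(1)}$. Since $mS=k^{O(1)}$, it suffices to bound the expected reads under this distribution.

Fix $\eta\in(0,1)$. Constants and $o(1)$ terms below may depend on $\eta$. Let $W$ be the first $\lfloor(1-\eta)k/\nu\rfloor$ keys, and let $O_i=(X_i\setminus Y)\cap W$. With probability $1-o(1)$, the union has fewer than $k$ keys in $W$. So the output $\widehat K$ contains every $O_i$, except with probability $\delta_0=o(1)$.

By Markov's inequality, we can fix $\omega$ and all choices outside $W$ so that this failure probability is at most $\delta=\sqrt{\delta_0}$ and the expected reads grow by a factor of at most $1/(1-\delta)$. The scheme is now deterministic. From here on, $Y$ and $X_i$ denote restrictions to $W$, viewed also as indicator vectors. The $i$th stored string is a function of $X_i$.

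**Few keys are missed.** Let $\Pi$ record all addresses read and values returned. Each value of $\Pi$ imposes a separate condition on each $X_i$. So the $X_i$ remain independent given $(Y,\Pi)$. Also, $\Pi$ determines $\widehat K$.

Let $q_i=\Pr[O_i\not\subseteq\widehat K\mid Y,\Pi]$. Set $\Gamma=1$ if $\prod_i(1-q_i)\ge1/2$, and $\Gamma=0$ otherwise. Then $\Pr[\Gamma=0]\le2\delta$. When $\Gamma=1$ we have $\sum_iq_i\le\ln2$, so

$$\sum_i\Pr[\Gamma=1,\ O_i\not\subseteq\widehat K]\le1.\tag{2}$$

**One sketch and one key.** Fix $i$. Write $X=X_i$, and let $X(j)$ and $Y(j)$ be the coordinates at key $j$. Let $P^i$ be the distribution conditioned on $O_i=\emptyset$, an event of probability at least $1-\varepsilon|W|=1-o(1)$. All entropies below are under $P^i$.

Under $P^i$, the pairs $(X(j),Y(j))$ are i.i.d. and never equal $(1,0)$. We have $Y(j)=1$ with probability $\nu'=(1+o(1))\nu$, and in that case $X(j)=1$ with probability $p$. Let $t_i$ be the expected number of reads from string $i$ under $P^i$. The unconditioned expected total is at least $(1-o(1))\sum_it_i$.

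Let $Q$ be the *unordered* set of addresses read in string $i$. Let $R$ consist of $Q$, the values at those addresses, and $\Gamma$. For $j\in W$, define

$$Z_j=\big(R,\ X(<j),\ Y(>j)\big).$$

For $x,y\in\{0,1\}$, let $P_{xy}$ be the original distribution on $W$ conditioned on $X(j)=x$, $Y(j)=y$, and $O_i\subseteq\{j\}$. It depends on $(i,j)$. Write $P_{xy}(z)$ for $P_{xy}(Z_j=z)$. We claim that there are nonnegative functions $f_z,g_z,g'_z$ with

$$P_{xy}(z)=f_z(x)g_z(y),\qquad P_{xy}(Z_j=z,\ j\notin\widehat K)=f_z(x)g'_z(y).\tag{3}$$

To see this, let $V$ consist of $Y$ and the other $m-1$ sets. Then $R$ takes a specified value exactly when both of the following hold:

- The string for $X$ has the specified values on $Q$.
- The reader, run on $V$ with those values supplied for string $i$, reads exactly $Q$ from that string and yields the specified $\Gamma$.

The first condition involves only $X$. The second involves only $V$, even if we add the requirement $j\notin\widehat K$.

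The law of $(X(<j),Y(>j))$ does not depend on $(x,y)$. Given these coordinates and $(x,y)$, the variables $X$ and $V$ are independent. The conditional law of $X$ does not involve $y$, and that of $V$ does not involve $x$. This proves (3).

**Information in the values.** Given $V$, the reader is a binary decision tree on string $i$ whose leaf determines $R$. So $H(R\mid V)\le t_i$. Since $X$ and $V$ are independent given $Y$,

$$t_i\ge I(X;R\mid V)\ge I(X;R\mid Y)=\nu'|W|h(p)-H(X\mid Y,R).$$

The chain rule gives $H(X\mid Y,R)\le\sum_jH(X(j)\mid Y(j),Z_j)$. Therefore

$$t_i\ge\nu'\sum_{j\in W}\big(h(p)-H_{ij}\big),\qquad H_{ij}:=\sum_z\varphi\big(pP_{11}(z),(1-p)P_{01}(z)\big).\tag{4}$$

**Information in the addresses.** Given $X$, the pair $(Q,\Gamma)$ determines $R$. By subadditivity of entropy over the $S$ addresses and concavity of $h$,

$$I(Y;R\mid X)\le H(Q)+1\le S\,h(t_i/S)+1\le t_i\log(eS/t_i)+1.$$

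In the other direction, the chain rule and independence of the pairs give

$$I(Y;R\mid X)=\sum_jI\big(Y(j);R\mid X,Y(>j)\big)\ge\sum_jI\big(Y(j);Z_j\mid X(j)\big)\ge\nu'(1-p)\sum_jD(P_{01}\|\bar P).$$

Here the divergence is between laws of $Z_j$, and $\bar P$ is its law under $P^i$ given $X(j)=0$. Thus $\bar P\le P_{00}+\nu'P_{01}$.

Let $\Lambda=M^{1-\eta}$, and define

$$\mathcal L=\{z:P_{01}(z)>\Lambda P_{00}(z)\},\qquad u_{ij}=(1-p)P_{01}(\mathcal L).$$

For large $k$ we have $\nu'\le1/\Lambda$, so $\bar P(\mathcal L)\le2/\Lambda$. Data processing, applied to the indicator of $\mathcal L$, gives $D(P_{01}\|\bar P)\ge P_{01}(\mathcal L)\log\Lambda-2$. Hence

$$t_i\log(eS/t_i)+1\ge\nu'\sum_{j\in W}(u_{ij}\log\Lambda-2).\tag{5}$$

**Relating the two.** Let $\bar H$ and $\bar u$ be the averages of $H_{ij}$ and $u_{ij}$ over all $(i,j)$. We show that

$$\bar H\le\varphi(p,\bar u)+o(1).\tag{6}$$

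Values $z$ with $P_{01}(z)=0$ contribute nothing to $H_{ij}$. Put $\gamma=M^{-\eta/2}$, and divide the other values outside $\mathcal L$ into three classes:

- $\mathcal E$ holds those with $\Gamma=0$.
- $\mathcal D$ holds those with $\Gamma=1$ and $P_{11}(z)<\gamma P_{01}(z)$.
- $\mathcal G$ holds the rest.

Applying (1) separately to $\mathcal L\cup\mathcal E\cup\mathcal G$ and to $\mathcal D$,

$$H_{ij}\le\varphi\big(p,\ u_{ij}+P_{01}(\mathcal E)+P_{01}(\mathcal G)\big)+\varphi(\gamma,1).$$

The last term is $o(1)$. By concavity and uniform continuity, (6) follows if $P_{01}(\mathcal E)$ and $P_{01}(\mathcal G)$ have averages $o(1)$.

For $\mathcal E$, the Cauchy–Schwarz inequality gives

$$\nu'(1-p)\sum_jP_{01}(\Gamma=0)=\mathbb E_{P^i}\big[\,|Y\setminus X|\,\mathbf 1_{\Gamma=0}\big]=O(k\sqrt\delta).$$

Since $\nu'|W|=\Theta(k)$, the average is $O(\sqrt\delta)$.

For $z\in\mathcal G$, we have $P_{01}(z)\le\Lambda P_{00}(z)$, and the first identity in (3) gives $f_z(1)\ge\gamma f_z(0)$. Split $P_{00}(z)$ according to whether $j\in\widehat K$, and apply the second identity in (3). This gives

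$$P_{01}(\mathcal G)\le\Lambda\,P_{00}(j\in\widehat K)+\frac\Lambda\gamma\,P_{10}(\Gamma=1,\ j\notin\widehat K).$$

The event that defines $P_{00}$ has probability at least $1/2$, and $|\widehat K|\le k$. So $P_{00}(j\in\widehat K)$ has average at most $2k/|W|=O(1/k)$.

The event that defines $P_{10}$ is $O_i=\{j\}$. These events are disjoint for different $j$, and each has probability at least $\varepsilon/2$. By (2), $P_{10}(\Gamma=1,\ j\notin\widehat K)$ has average at most $2/(\varepsilon m|W|)=O(1/M)$.

So $P_{01}(\mathcal G)$ has average $O(\Lambda/k+\Lambda/(\gamma M))=o(1)$, which proves (6).

**Combining the bounds.** Let $t=\sum_it_i/(mk)$. If $t\ge1$ we are done, since $\tau(p,\alpha)\le1$. Otherwise, average (4) and (5) over $i$. We use (6), the concavity of $x\log(eS/x)$, and the estimates $\nu'|W|=(1-\eta+o(1))k$ and $\log(S/k)\le(\alpha+o(1))\log M$. The result is

$$t\ge(1-\eta)\big(h(p)-\varphi(p,\bar u)\big)-o(1),\qquad(1-\eta)^2\bar u\le\alpha t+o(1).$$

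Thus $t'=t/(1-\eta)^2$ satisfies $t'+\varphi(p,\alpha t')\ge h(p)-o(1)$. The left side increases with slope at least one, so $t'\ge\tau(p,\alpha)-o(1)$. Since $\eta$ is arbitrary, the theorem follows. $\square$

If reads fetch whole words, then the benefit of extra storage disappears.

**Corollary 4.** *In the standard regime, suppose each read fetches an aligned word of $b$ bits. Then every reliable scheme of size $k^{O(1)}$ fetches at least $(h(p)-o(1))mk$ bits in expectation on some balanced family. The scheme of Theorem 1 attains this bound.*

*Proof.* Now $Q$ is a union of words, so $H(Q)\le(t_i/b)\log(eS/t_i)$. Use this in (5). Since $b\to\infty$ and $\log S=O(\log M)$, we get $\bar u=o(1)$ when $t<1$, and the lower bound follows as before. The reader of Theorem 1 reads $O(1+\sqrt{r_i})$ contiguous pieces of string $i$. Rounding each piece to whole words adds $O(b)$ bits, which the bound in Theorem 1(b) absorbs. $\square$

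## VI. Discussion

The format of [1] is close to the limit for storage, but early stopping can be far from the limit for reading. For balanced families in the standard regime, the cost per occurrence of an output key falls from about $\log(s/n)$ bits to $h(p)/p+o(1)$ bits, with only $o(k)$ bits of redundancy per sketch. A further constant-factor gain requires polynomially more storage, and with whole-word reads no polynomial amount suffices.

These results are information-theoretic. Our readers use exhaustive search and unlimited shared randomness, and we have not implemented them. At practical sizes such as $k=2^{12}$, the lower-order terms in Theorem 1 are significant. It would be useful to find a fast reader with similar cost. The layout by bit position suggested at the end of [1] is a natural starting point, since it lets a reader fetch only the leading bits of each difference.

Two other questions remain. When $m$ is polynomially smaller than $k$ and $\alpha>0$, Theorems 2 and 3 leave a constant-factor gap. Also, Theorem 3 concerns the exact merged sketch, so a reader that only needs a cardinality estimate may be able to read less.

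## Appendix A: Deferred Proofs

### Proof of Theorem 1

**Length.** The key count, the markers, and rounding take $O(b\sqrt k)$ bits. Each block has $L\le cb$, so the size is $O(kb)$.

For a sketch with $k$ keys and largest key $x_k$, the product of $\binom{|J|}{c}$ over its blocks counts the sketches with the same markers. So the product is at most $\binom{x_k-1}{k-1}$. Given $x_k$, the other keys form a uniform subset of the smaller keys. Thus $\mathbb E\log\binom{x_k-1}{k-1}$ is the conditional entropy of the sketch given $x_k$, which is at most its entropy. This proves (a).

**Correctness.** Consider the run in which every block is decoded correctly. Its sequence of blocks and sets $F$ does not depend on $\omega$.

When $a$ is the least unfinished frontier, $F$ contains every key of every sketch up to $a$. So the output is $K$, and a block is opened only if its left marker is in $K$. Since $K\cap K_i$ is a prefix of $K_i$, at most $\sqrt{r_i}$ blocks of sketch $i$ are opened, each with at most $2\sqrt{r_i}$ keys.

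Fix a block in this run. A wrong set $X'$ with $\ell(X')=L$ cannot match, because the code is injective. Any other wrong set matches with probability at most $2^{-\ell(X')}$. Grouping sets by $d$ shows that $\sum_{X'}1/w(X')\le1$. So the block is decoded wrongly with probability at most $\delta/(m\sqrt k)$. By a union bound, the actual run follows the correct one with probability at least $1-\delta$.

**Reads.** In the correct run, a block $X$ costs at most $\ell(X)$ reads. Call an opened block *inner* if its right marker is in $K$. Each sketch has at most one other opened block, which costs at most $2b\sqrt{r_i}$ reads.

Each key of $K$ is new at most once. So the values $d=|X\setminus Y|$ sum to at most $k$ over all inner blocks, and the terms $\log\binom{|J|}{d}$ sum to at most $kb$.

For an inner block, let $y=|K\cap J|$. The sets $Y$ and $X\setminus Y$ are disjoint subsets of $K\cap J$, so

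$$\binom{|Y|}{c-d}\le\binom{y-d}{c-d}\le\binom yc.$$

Replace each inner block of sketch $i$ by an arbitrary $c$-subset of $K\cap J$. Distinct choices turn $K\cap K_i$ into distinct $r_i$-subsets of $K$. So the product of $\binom yc$ over these blocks is at most $\binom{k}{r_i}$. All remaining costs are $O(b+\log(m/\delta))$ per opened block and $O(b)$ per sketch. This proves (b).

For a balanced family, $\mathbb E\,r_i/k=|A_i|/|\bigcup_jA_j|=p+o(1)$. Since $\log\binom kr\le kh(r/k)$ and $h$ is concave, the main sum in (b) has expectation at most $(h(p)+o(1))mk$. The other terms are $o(mk)$ in the standard regime. Failed runs contribute $O(\delta mkb)=o(mk)$. This proves (c). $\square$

### Proof of Theorem 2

Write $\tau=\tau(p,\alpha)$, $u=\alpha\tau$, and $v=u/(1-p)$. Then $0<v<p+u<1$. Expanding the binary divergence gives

$$p\log\frac1v-D(p+u\,\|\,v)=u\log u-(p+u)\log(p+u)-(1-p)\log(1-p)=h(p)-\varphi(p,u)=\tau.\tag{7}$$

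Fix a small $\eta>0$. We construct a reliable scheme of size $k^{1+\alpha}\operatorname{polylog}k$ with $(\tau+O(\eta))mk$ expected reads. The theorem follows by letting $\eta$ tend to zero slowly. Constants in $O(\eta)$, and the constant $C$ below, depend only on $p$ and $\alpha$. Other constants may depend on $\eta$.

**Parameters.** For a sufficiently large $C$, let

$$g=\lceil(\log k)^{1/3}\rceil,\qquad B=gb^2,\qquad y_0=\lfloor(1+\eta)B\rfloor,$$

$$d=\lceil(u+3\eta)g\rceil,\qquad\rho=\lceil(\tau+C\eta)g\rceil,\qquad\ell=\rho b^2.$$

Starting at the least key, divide the key space into *cells* of length $\lfloor gs/N\rfloor$. Group each $b^2$ consecutive cells into a *segment*. The *window* is the first $\lceil(1+\eta)k/B\rceil$ segments. For a balanced family, the union has about $g$ keys per cell and $B$ keys per segment. Note that $B$ is polylogarithmic in $k$ and that $\log k=o(B)$.

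**Labels.** Give each segment a pool of $y_0$ dummy symbols that are not keys. For each segment, $\omega$ supplies $\lceil v^{-(p+2\eta)B}\rceil$ independent *covers*. A cover includes each possible key of the segment, and each dummy, independently with probability $v$. Each cover also has an independent uniform $\ell$-bit label.

Let $X$ be the keys of a sketch in a segment. The *true cover* is the first cover that contains $X$, or the first cover if none does. Its label is the sketch's label for that segment.

**Tests.** Choose a prime $q$ between $k^{\alpha/(d+1)}/2$ and $k^{\alpha/(d+1)}$. For each cell, $\omega$ supplies $\rho$ independent uniformly random functions from keys to $\mathbb F_q$.

Let $f$ be one of them, and let $X_0$ be the sketch's keys in the cell. An *address* is a tuple $(z,\sigma_1,\dots,\sigma_{d+1})\in\{0,\dots,y_0\}\times\mathbb F_q^{d+1}$. It *passes* if $e=z-|X_0|$ lies in $[0,d]$ and there are $a_1,\dots,a_e\in\mathbb F_q$ with

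$$\sigma_r=\sum_{x\in X_0}f(x)^r+\sum_{j=1}^ea_j^r\qquad(r=1,\dots,d+1).$$

The address of a set $Z_0$ of keys in the cell consists of $|Z_0|$ and the power sums $\sum_{x\in Z_0}f(x)^r$. It passes whenever $X_0\subseteq Z_0$ and $|Z_0\setminus X_0|\le d$.

Suppose instead that $X_0\not\subseteq Z_0$ and $0\le e\le d$. Then $|Z_0\setminus X_0|\ge e+1$. Fix $f$ except on $e+1$ keys of $Z_0\setminus X_0$. For each choice of $a_1,\dots,a_e$, the first $e+1$ equations determine the multiset of the remaining values of $f$. This follows from Newton's identities, since $q>d+1$ for large $k$. So the address passes with probability at most

$$q^e\,\frac{(e+1)!}{q^{e+1}}\le\frac{(d+1)!}{q}.$$

We have $\log(d+1)!=o(\log q)$, and $\rho\alpha/(d+1)\to(u+C\alpha\eta)/(u+3\eta)$. For large $C$, it follows that

$$X_0\not\subseteq Z_0\quad\Longrightarrow\quad\Pr[\text{all }\rho\text{ tests pass}]\le k^{-1-\eta}.\tag{8}$$

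**Format.** Store the following three parts.

1. Store the uncompressed sketch, with a directory that lets the reader fetch the keys $X$ in any window segment using $O(b(|X|+1))$ reads.
2. Store each window segment's label and a checksum of that label. The checksum function is an independent random function with $\lceil\log(mk^2)\rceil$ output bits. Append an all-zero label, with its checksum, after the last segment.
3. For each of a segment's $\ell$ pairs of a cell and a test function, store a table with one bit per address. Assign these tables to the $\ell$ bits of the *next* label. A table holds its assigned bit at passing addresses, and the opposite bit at all other addresses.

There are $O(k)$ tables, each with $(y_0+1)q^{d+1}=O(Bk^\alpha)$ bits. So the size is as claimed.

**Reader.** Start with $F=\emptyset$ and process the sketches in turn. For each sketch, read its first label. Then perform the following *step* on each window segment in order, where $Y$ is the part of $F$ in the segment.

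If $|Y|\le y_0$, pad $Y$ with dummies, in a fixed order, to a set $Y^+$ of size $y_0$. Call a cover a *candidate* if it contains at least $(p+u-2\eta)B$ elements of $Y^+$. Take the first candidate that has the current label, and let $Z$ be its intersection with $Y$. In each table, read the bit at the address of the part of $Z$ in that table's cell. If the resulting $\ell$ bits match the stored checksum of the next label, adopt them as the next label.

If $|Y|>y_0$, or no such candidate exists, or the checksum fails, then *fall back*. That is, read the segment's keys $X$ directly, add them to $F$, and read the next label directly.

At the end, output the $k$ least keys of $F$ if $|F|\ge k$. Otherwise read all the uncompressed sketches and merge them.

**Reliability.** Fix any sketches. Call the reader's state *ideal* if it holds the true label and $F$ consists of all keys from the steps completed so far. If the state stays ideal, the output is $K$. The ideal states, and the sets $Z$ computed from them, are independent of the test functions and the checksum function.

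From an ideal state, the $\ell$ bits read equal the next label exactly when all tests pass. So there are only two ways to leave the ideal state.

- Some test fails, but the checksum matches. This has probability at most $1/(mk^2)$ in each of at most $mk$ steps.
- All tests pass although $X\not\subseteq Y$. Then $X\not\subseteq Z$, so (8) bounds the probability by $k^{-1-\eta}$.

The second case needs $X\not\subseteq Y$ and $|Y|\le y_0$. Each such step enlarges the ideal $Y$, so there are at most $y_0+1$ of them per segment and $O(k)$ in all. The state therefore stays ideal except with probability $O(k^{-\eta})$.

**Reads.** Now fix a balanced family. Apart from fallbacks, each step reads at most $\ell+O(\log k)$ bits, for a total of $(\tau+O(\eta))mk$. The first labels add $m\ell=o(mk)$.

Every run reads $O(mkb)$ bits, so runs that leave the ideal state contribute $o(mk)$ to the expectation. In the other runs, the final full read occurs only if the union has fewer than $k$ keys in the window. That has probability $e^{-\Omega(k)}$. It remains to bound the cost of fallbacks from ideal states, each of which is $O(b(|X|+B))$.

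Call a step *typical* if, in each cell of its segment, the sketch has $(p\pm\eta)g$ keys and the union of the hashed data sets has at most $(1+\eta)g$ keys. We may assume $p(1+\eta)<1$. Then a sketch includes all of its data set's keys in the window, except with probability $e^{-\Omega(k)}$. By Chernoff bounds for hypergeometric variables, a step is atypical with probability at most $b^2e^{-\Omega(g)}=o(b^{-2})$. Since $\mathbb E|X|^2=O(B^2)$, the Cauchy–Schwarz inequality bounds the expected cost of atypical fallbacks by $o(B)$ per step.

There are $O(k)$ typical steps with $X\not\subseteq Y$, as counted above. Together they cost $O(kbB)=o(mk)$.

Finally, consider a typical step with $X\subseteq Y$. The covers are independent of $X$ and the ideal $Y$. A fallback requires one of four events.

1. *No cover contains $X$.* Since $|X|\le(p+\eta)B$, this has probability at most $\exp(-v^{-\eta B})$. Otherwise the true cover includes each element outside $X$ independently with probability $v$.
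2. *The true cover is not a candidate.* Its intersection with $Y^+$ has mean $(1-v)|X|+vy_0\ge(p+u-\eta)B$. So this has probability $e^{-\Omega(B)}$.
3. *Another candidate has the same label.* By the Chernoff bound, each cover is a candidate with probability at most $2^{-B(D(p+u\|v)-O(\eta))}$. By (7), the expected number of candidates is at most $2^{B(\tau+O(\eta))}$. Labels are independent of covers and $\ell\ge(\tau+C\eta)B$. So for large $C$, this event has probability at most $2^{-\eta B}$.
4. *In some cell, the true cover contains more than $d$ keys of $Y\setminus X$.* Each such count is binomial with mean at most $v(1-p+2\eta)g\le(u+2\eta)g$. So this has probability at most $b^2e^{-\Omega(g)}$.

The total probability is $o(1/b)$, so the expected fallback cost is again $o(B)$ per step. There are $O(mk/B)$ steps. All fallbacks therefore contribute $o(mk)$ expected reads, which completes the proof. $\square$
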